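# The price of a general ordering cone in approximate quasi-concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(Px)$ under linear constraints up to a factor $1+\varepsilon$, $0<\varepsilon\le1$. The function $f$ is positive, quasi-concave, subhomogeneous and monotone with respect to a pointed solid polyhedral cone $C\subseteq\mathbb R^q$. All outcomes $Px$ lie between $c$ and $e^Lc$ for some $c\in\operatorname{int}C$. Let $\operatorname{fl}(C)$ be the number of maximal chains of faces of $C$. Once $L$ exceeds an explicit threshold depending on $C$ and $c$, the worst-case number of scalarizations needed is
$$\frac{\operatorname{fl}(C)}{q!}\left(\frac{\Theta(L)}{\sqrt\varepsilon}\right)^{q-1},$$
with absolute constants in $\Theta$. The lower bound holds for all randomized methods that access the feasible set only through scalarizations. The upper bound is attained by a variant of the primal algorithm of Ciripoi, Löhne and Weißing. For convex approximation sets we find the exact dependence on the cone: for fixed $\varepsilon$ and $L\to\infty$, their worst-case minimum size is asymptotically $\operatorname{fl}(C)/q!$ times that for the orthant. For small $\varepsilon$, growth of order $L^{q-1}$ characterizes polyhedral cones.

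**Keywords:** global optimization, vector linear programming, ordering cone, approximation scheme, oracle complexity

**MSC Classification:** 90C26, 90C29, 90C60, 52B05

## 1 Introduction

This article is about the problem
$$\min f(Px)\quad\text{s.t.}\quad Ax\ge b,\tag{QCP}$$
where $P$ has $q\ge2$ rows and $f$ is quasi-concave and monotone with respect to a pointed solid polyhedral cone $C\subseteq\mathbb R^q$. We ask how many linear programs are needed to solve it up to a factor $1+\varepsilon$, $0<\varepsilon\le1$. We suppose that $f$ is positive and subhomogeneous on $\operatorname{int}C$, and that all outcomes lie in the order interval from some $c\in\operatorname{int}C$ to $e^Lc$. Two examples show how cones other than $\mathbb R^q_+$ arise.

**Example 1** (Products of many linear forms). Let $C=\{y\mid\langle z^j,y\rangle\ge0,\ j=1,\dots,p\}$ be pointed and solid, with all $z^j\ne0$. Then $f(y)=\prod_j\langle z^j,y\rangle^{1/p}$ has the required properties. The number of factors may far exceed $q$.

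**Example 2** (Concave functions without monotonicity). Let $g$ be positive and concave on the interior of a full-dimensional polytope $D\subseteq\mathbb R^{q-1}$, and let $C$ be generated by $D\times\{1\}$. Then $f(y,\tau)=\tau g(y/\tau)$ is positive, concave and homogeneous on $\operatorname{int}C$. It is $C$-monotone because a positive concave function on a ray is nondecreasing. This covers the minimization of $g$ over a polytope inside $\operatorname{int}D$.

Mittal and Schulz [12] give a fully polynomial approximation scheme for $C=\mathbb R^q_+$. Ciripoi, Löhne and Weißing [4] depart from it in three ways. They drop the scaling assumption on $f$, replace a grid by Benson-type algorithms, and admit general polyhedral cones. Their algorithms are exact and finite, and they attribute the loss of polynomial running time to the first change. We keep the scaling assumption and determine the cost of the third change.

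Let $\operatorname{fl}(C)$ be the number of *flags* of $C$, that is, of maximal chains of faces. The orthant has $q!$ flags. Put
$$\Lambda:=\frac{\operatorname{fl}(C)}{q!}\left(\frac L{\sqrt\varepsilon}\right)^{q-1}.$$
Under the assumptions above, and for $L$ at least the threshold $L_0$ in (1), we prove the following.

- A variant of [4, Algorithm 2] solves at most $1+112^{q-1}\Lambda$ scalarizations (Theorem 5). The unchanged algorithm can need $e^{\Omega(L)}$ iterations to certify a factor $2$ (Example 7).
- Every method that accesses the feasible set only through scalarizations and succeeds with probability $2/3$ needs at least $\frac23\,284^{1-q}\Lambda-1$ of them. The same bound holds for evaluations of $f$ if the constraints are known and $f$ is given by a value oracle (Theorem 10).
- For fixed $C,c,\varepsilon$ and $L\to\infty$, the worst-case size of a smallest convex approximation set is $\operatorname{fl}(C)/q!+O(L^{-1/2})$ times its value for the orthant (Theorem 13).

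Grid methods for the orthant go back to Papadimitriou and Yannakakis [16]; see also [8, 12]. Convex approximation sets are due to Diakonikolas and Yannakakis [6]. Helfrich, Ruzika and Thielen [9] compute them from a grid of $O(((L+\ln(1/\varepsilon))/\varepsilon)^{q-1})$ weights. The power $\varepsilon^{-(q-1)/2}$ is classical [3, 7], as are packing arguments for adaptive approximation [11, 1]. We claim no novelty for the exponents in the case of the orthant.

For polyhedral cones, Weuste and Stiglmayr [19] reduce approximation to the componentwise order with one objective per facet. With $p$ facets, the grid bounds then have exponent $p-1$. Nemesch, Ruzika, Thielen and Wittmann [13] remark that their parametric algorithm yields convex approximation sets for polyhedral cones in polynomial time. We know of no earlier matching bounds in terms of the cone.

The closest geometric result is due to Vernicos and Walsh [18]: the asymptotic volume of the Hilbert geometry of a polytope is proportional to its number of flags. We borrow their idea of treating one flag at a time. Unlike volume, the size of an approximation set is not additive, since points belonging to one flag can help to approximate those of another. Propositions 8 and 12 show that, in the worst case, this help is negligible.

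Sections 2 and 3 set up coordinates and the model. Section 4 contains the algorithm and Section 5 the lower bounds. Section 6 proves the exact comparison with the orthant, and Section 7 treats non-polyhedral cones.

## 2 Preliminaries

Until Section 7, $C$ is a pointed solid polyhedral cone and $c\in\operatorname{int}C$. We write $y\le_Cy'$ if $y'-y\in C$. The dual cone is $C^+$ and the all-one vector is $\mathbf 1$. For $R=e^L>1$ put
$$B_R:=\{y\mid c\le_Cy\le_CRc\},\quad W:=\{u\in\mathbb R^q\mid u_1\ge\dots\ge u_q\ge0\},\quad W_R:=W\cap[1,R]^q.$$

Let the columns of $Y$ generate the extreme rays of $C$, scaled so that their sum is $c$. Let the columns of $Z$ be the inner facet normals, scaled so that all nonzero entries of $Z^\intercal Y$ are at least $1$. Let $\kappa\ge q$ be the sum of all entries of $Z^\intercal Y$, and set
$$L_0:=2q^2\ln(8q\kappa).\tag1$$

To a flag $\Phi$ with faces $\{0\}=F_0\subset F_1\subset\dots\subset F_q=C$ we assign two $q\times q$ matrices.

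- The $i$-th column of $T_\Phi$ is the sum of the columns of $Y$ in $F_i\setminus F_{i-1}$.
- The $i$-th column of $U_\Phi$ is the sum of the columns of $Z$ that vanish on $F_{i-1}$ but not on $F_i$.

For the orthant with $Y=Z=I$, these are the permutation matrices.

**Proposition 3.**

(a) *For flags $\Phi,\Psi$, the matrix $M=U_\Psi^\intercal T_\Phi$ is invertible. Its entries lie in $\{0\}\cup[1,\kappa]$ and sum to $\kappa$. It is upper triangular if and only if $\Phi=\Psi$.*

(b) *One has $\bigcup_\Phi T_\Phi[W_R]\subseteq B_R\subseteq\bigcup_\Phi T_\Phi[W_{\kappa R}]$.*

*Proof.* (a) The entries of $M$ are the block sums of a partition of $Z^\intercal Y$, which gives the second claim.

Let $\Phi=\Psi$. Column $j$ of $T_\Phi$ lies in $F_j$, so $M_{ij}=0$ for $i>j$. As $F_{i-1}$ is an intersection of facets, some column of $Z$ vanishes on $F_{i-1}$ but not on $F_i$. Hence $M_{ii}\ge1$. In particular, all $T_\Phi$ and $U_\Phi$ are invertible.

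Let $\Psi\ne\Phi$ have faces $F'_i$. Then $F_l\not\subseteq F'_l$ for some $l$. So some column $y\in F_l$ of $Y$ and some column $z$ of $Z$ vanishing on $F'_l$ satisfy $\langle z,y\rangle>0$. They contribute to an entry $M_{ij}$ with $i>l\ge j$.

(b) The first inclusion follows from $T_\Phi\mathbf 1=c$ and $T_\Phi[\mathbb R^q_+]\subseteq C$.

Given $y\in F_q=C$, subtract the largest multiple of the sum of the columns of $Y$ in $F_q$ for which the remainder stays in $F_q$. The remainder lies in a facet $F_{q-1}$ of $F_q$. Repeating this step produces a flag $\Phi$ and multipliers $\lambda_q,\dots,\lambda_1\ge0$. Then $y=T_\Phi u$ with $u_i=\lambda_i+\dots+\lambda_q$, so $u\in W$.

If $y\in B_R$, then $M\mathbf 1\le Mu\le RM\mathbf 1$ for $M=U_\Phi^\intercal T_\Phi$. The last row gives $u_q\ge1$ and the first row gives $u_1\le\kappa R$. ∎

## 3 Problem formulation

Let $S=\{x\mid Ax\ge b\}$, and let $\mathcal P=P[S]+C$ be the upper image. Throughout, $0<\varepsilon\le1$, and instances satisfy:

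**(M)** $f\colon\operatorname{int}C\to(0,\infty)$ is quasi-concave and $C$-monotone.

**(H)** $f(\lambda y)\le\lambda f(y)$ for $\lambda\ge1$.

**(B)** $\emptyset\ne P[S]\subseteq B_R$.

If instead $f(\lambda y)\le\lambda^kf(y)$, as in [12], one passes to $f^{1/k}$ and adjusts $\varepsilon$. A feasible point is *$\varepsilon$-optimal* if its value is at most $1+\varepsilon$ times the optimal value.

A *scalarization* is a linear program $\min_{x\in S}g(Px)$, where $g\colon\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper and polyhedral convex. The answer to it consists of the optimal value $\gamma$, an optimal solution if $\gamma<\infty$, and a linear inequality that is valid on $P[S]$ and implies $g\ge\gamma$. Duality provides such an inequality. A method has to cope with every correct answer. This model includes both scalarizations of [4], the cuts obtained from them, and the feasibility problems of [12].

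A finite subset $X$ of a nonempty polytope $K\subseteq B_R$ is a *convex approximation set*, or *$\varepsilon$-set*, of $K$ if
$$\min_{y\in X}\langle w,y\rangle\le(1+\varepsilon)\min_{y\in K}\langle w,y\rangle\quad\text{for all }w\in C^+.\tag2$$
By separation, this means $(1+\varepsilon)K\subseteq\operatorname{conv}X+C$. Consequently $\min_Xf\le(1+\varepsilon)\min_Kf$ for every $f$ satisfying (M) and (H).

We denote by $N_C(R,\varepsilon)$ the supremum, over all such $K$, of the smallest size of an $\varepsilon$-set. For the orthant we take $c=\mathbf 1$.

## 4 Primal algorithm for QCP

### 4.1 A packing bound

**Proposition 4.** *Let $L\ge L_0$. Consider finitely many pairs $(s^i,w^i)$, $i\in I$, where $s^i$ is a positive multiple of a point of $B_R$ and $w^i\in C^+$. Suppose that the numbers $a_{ij}=\langle w^i,s^j\rangle$ satisfy*
$$a_{ii}=1,\qquad a_{ij}\ge1,\qquad a_{ij}+a_{ji}>2+\varepsilon\quad(i\ne j).$$
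*Then $|I|\le112^{q-1}\Lambda$.*

*Proof.* By Proposition 3, $s^i=T_\Phi u$ with $u\in W$, $u_q>0$ and $u_1/u_q\le\kappa R$. Fix such a representation. Call $(\Phi,k)$ the *type* of $i$, where $k_l=\lfloor\log_2(u_l/u_q)\rfloor$. The sequence $k$ is nonincreasing and $k_q=0$. Since $\log_2(\kappa R)+q\le2L$ by (1), there are at most
$$\operatorname{fl}(C)\binom{\lfloor\log_2(\kappa R)\rfloor+q-1}{q-1}\le\operatorname{fl}(C)\frac{(2L)^{q-1}}{(q-1)!}\tag3$$
types.

Consider the indices of one type. Put $T=\theta\,T_\Phi\operatorname{diag}(2^{k_1},\dots,2^{k_q})$, $u^i=T^{-1}s^i$ and $v^i=T^\intercal w^i\ge0$, with $\theta>0$ chosen so that $\min_iu^i_q=1$. Then $a_{ij}=\langle v^i,u^j\rangle$ and $u^i_q\mathbf 1\le u^i\le2u^i_q\mathbf 1$.

From $a_{ii}=1$ we get $\|v^i\|_1\le1$. Some $u^j$ is at most $2\cdot\mathbf 1$, so $a_{ij}\ge1$ gives $\|v^i\|_1\ge\frac12$. Using $a_{ii}=1$ again, we find $u^i_q\le2$, and hence $u^i\in[1,4]^q$.

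Let $\bar v^i=v^i/\|v^i\|_1$. Then $\langle\bar v^i,u^j-u^i\rangle\ge a_{ij}-1$, and $\bar v^i-\bar v^j$ is orthogonal to $\mathbf 1$. Thus, for $i\ne j$ and every real $\lambda$,
$$\langle\bar v^i-\bar v^j,\;u^j-u^i+\lambda\mathbf 1\rangle>\varepsilon.$$
The vectors $r^i=q\bar v^i-u^i+4\cdot\mathbf 1$ are nonnegative, with coordinate sum at most $4q$. The inequality $\|a+a'\|_2^2\ge4\langle a,a'\rangle$ yields $\|r^i-r^j+\lambda\mathbf 1\|_2^2>4q\varepsilon$. Therefore
$$\|r^i-r^j+\lambda\mathbf 1\|_\infty>2\sqrt\varepsilon\quad\text{for all }\lambda.\tag4$$

Round the entries of $r^i/(2\sqrt\varepsilon)$ down, and subtract the smallest resulting entry from all of them. By (4), the vectors obtained are distinct. They are nonnegative and integral, have a zero entry, and have sum at most $2q/\sqrt\varepsilon$. Using $\binom nk\le(en/k)^k$, their number is at most
$$q\binom{\lfloor2q/\sqrt\varepsilon\rfloor+q-1}{q-1}\le q\left(\frac{14}{\sqrt\varepsilon}\right)^{q-1}.$$
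Together with (3), this gives $|I|\le q^2\,28^{q-1}\Lambda\le112^{q-1}\Lambda$. ∎

### 4.2 Modified primal algorithm

In [4, Algorithm 2], the selected vertex $t$ is moved towards $\mathcal P$ in a fixed direction. We use $t$ itself as the direction:
$$\min z\quad\text{s.t.}\quad Ax\ge b,\quad Px\le_C(1+z)t.\tag5$$
For $t\in\operatorname{int}C$ this problem has an optimal solution $(x,z)$. By duality, $1+z$ is the optimal value of
$$\max\langle b,\eta\rangle\quad\text{s.t.}\quad A^\intercal\eta=P^\intercal Zv,\quad\langle Zv,t\rangle=1,\quad\eta,v\ge0.\tag6$$
For optimal $v$ and $w=Zv\in C^+$, the inequality $\langle w,y\rangle\ge1+z$ is valid on $\mathcal P$. We also start from a bounded set and stop at tolerance $\varepsilon$.

**Algorithm 1.**

1. Set $\mathcal O\leftarrow B_R$.
2. Choose a vertex $t$ of $\mathcal O$ with smallest value $f(t)$.
3. Solve (5) and (6) to obtain $x,z,w$.
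4. If $z\le\varepsilon$, return $x$. Otherwise set $\mathcal O\leftarrow\mathcal O\cap\{y\mid\langle w,y\rangle\ge1+z\}$ and go to step 2.

**Theorem 5.** *Under (M), (H) and (B), Algorithm 1 returns an $\varepsilon$-optimal point. If $L\ge L_0$, it solves at most $1+112^{q-1}\Lambda$ scalarizations. For fixed $q$, rational data and any $L$, it can be implemented in time polynomial in the input length and $1/\varepsilon$, given an oracle for $f$.*

*Proof.* We always have $P[S]\subseteq\mathcal O\subseteq B_R$. By quasi-concavity, $f(t)$ is a lower bound for the optimal value. At termination $Px\le_C(1+\varepsilon)t$, so $f(Px)\le(1+\varepsilon)f(t)$.

To the $j$-th cut assign $s^j=(1+z)t\in\mathcal P$ and $w^j=w/(1+z)$. Then $a_{jj}=1$ and $a_{ij}\ge1$. For $i<j$, the $j$-th selected vertex satisfies the $i$-th cut, so $a_{ij}>1+\varepsilon$. Proposition 4 bounds the number of cuts. If $L<L_0$, apply it with $L_0$ in place of $L$.

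For fixed $q$, both $\operatorname{fl}(C)$ and $L_0$ are polynomial in the input length, given a suitable rational scaling of $Y$ and $Z$. Take vertex solutions of (6). They lie on extreme rays of the cone $\{(\eta,v)\ge0\mid A^\intercal\eta=P^\intercal Zv\}$, which does not depend on $t$. After rescaling, all cuts therefore have polynomial encoding length, and so do all vertices of $\mathcal O$. Vertex enumeration is polynomial in fixed dimension. ∎

**Corollary 6.** *If $L\ge L_0$, then $N_C(R,\varepsilon)\le112^{q-1}\Lambda$. In particular, this many values of $f$ suffice to find an $\varepsilon$-optimal point.*

*Proof.* Start with $X=\emptyset$. While some $w\ne0$ violates (2), scale it so that its minimum over $K$ is $1$, and add a minimizer $s$ to $X$. The pairs $(s,w)$ satisfy the hypotheses of Proposition 4. ∎

With a fixed direction, no bound polynomial in $L$ holds, even for linear multiplicative programs.

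**Example 7.** Let $C=\mathbb R^4_+$ and $f(y)=(y_1y_2y_3y_4)^{1/4}$. For an integer $k>16$ put $\mu=64k^3$ and $\tau_j=1+j/k$. Let $P[S]=K_1\times K_2$, where
$$K_1=\operatorname{conv}\{(\mu\tau_j,\mu/\tau_j)\mid j=0,\dots,k\},\qquad K_2=\operatorname{conv}\{(1,k),(k,1)\}.$$
Assumption (B) holds with $R=128k^3$, and the optimal value is $(\mu^2k)^{1/4}$.

Run [4, Algorithm 2] from $\mathcal O=(\mu,\mu/2,1,1)+\mathbb R^4_+$ with direction $\mathbf 1$. It selects $t$ as in step 2, finds the least $z$ with $t+z\mathbf 1\in\mathcal P$, and adds a cut supporting $\mathcal P$ at that point. We claim that the first $k$ cuts involve only $y_1$ and $y_2$.

Suppose that fewer than $k$ cuts have been made, all of this form. Then $\mathcal O=\mathcal O'\times((1,1)+\mathbb R^2_+)$, where $\mathcal O'$ has at most $k$ vertices. Each of the $k+1$ functions $y_1/\tau_j+\tau_jy_2$ is at most $2\mu$ at some vertex of $\mathcal O'$. Two of them, with indices $i\ne j$, share such a vertex $y$. Adding them and applying the AM–GM inequality gives
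$$y_1y_2\le\frac{4\mu^2\tau_i\tau_j}{(\tau_i+\tau_j)^2}\le\mu^2\Bigl(1-\frac1{16k^2}\Bigr)=\mu^2-4k\mu.$$
The selected vertex $t=(t_1,t_2,1,1)$ obeys the same bound. As $t_1\ge\mu$ and $t_2\ge\mu/2$, we get $t_1+t_2\le3\mu$, and so $(t_1+k)(t_2+k)<\mu^2$. Hence $z>k$, and $(1+z,1+z)$ is interior to $K_2+\mathbb R^2_+$. The next cut therefore has zero coefficients for $y_3$ and $y_4$, which proves the claim.

For $k=(R/128)^{1/3}$ iterations, the lower bound $f(t)\le\sqrt\mu$ thus stays below half the optimal value. Algorithm 1 certifies a factor $2$ after $O(L^3)$ iterations.

## 5 Lower bounds for QCP

### 5.1 Weights attached to a flag

For $w\in\mathbb R^q$ and a flag $\Psi$ put $w^\Psi:=(T_\Psi^\intercal)^{-1}w$, so that $\langle w^\Psi,T_\Psi u\rangle=\langle w,u\rangle$. The next result controls this weight on the points of all other flags.

**Proposition 8.** *Let $G\ge2\kappa$, and let $w>0$ satisfy $w_{i+1}\ge Gw_i$ for all $i<q$. Then $w^\Psi\in C^+$. For $\Phi\ne\Psi$ and $u\in W$,*
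$$\langle w^\Psi,T_\Phi u\rangle\ge\frac1{2\kappa}\max\Bigl\{\langle w,u\rangle,\;G\min_jw_ju_j\Bigr\}.\tag7$$

*Proof.* Write $w^\Psi=U_\Psi v$. With the upper triangular matrix $M=U_\Psi^\intercal T_\Psi$ we have
$$M_{jj}v_j=w_j-\sum_{i<j}M_{ij}v_i.$$
We show $w_j/(2\kappa)\le v_j\le w_j$ by induction. The sum vanishes for $j=1$. For $j>1$ it lies between $0$ and $\kappa w_{j-1}\le w_j/2$. Since $1\le M_{jj}\le\kappa$, the claim follows. In particular, $w^\Psi\in C^+$.

The left side of (7) equals $\langle v,M'u\rangle$, where $M'=U_\Psi^\intercal T_\Phi\ge0$. As $M'$ is invertible, there is a permutation $\pi$ with $M'_{i\pi(i)}\ge1$ for all $i$. Since $w$ is increasing and $u$ is nonincreasing, the rearrangement inequality gives
$$2\kappa\langle v,M'u\rangle\ge\sum_iw_iu_{\pi(i)}\ge\langle w,u\rangle.$$
By Proposition 3, also $M'_{ij}\ge1$ for some $i>j$. Thus $2\kappa\langle v,M'u\rangle\ge w_iu_j\ge Gw_ju_j$. ∎

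### 5.2 Separated families

A finite family $(y^i,w^i)\in B_R\times C^+$, $i\in I$, is *separated* if $\langle w^i,y^i\rangle=1$ and $\langle w^i,y^j\rangle>1+2\varepsilon$ for $i\ne j$. In that case
$$N_C(R,\varepsilon)\ge|I|.\tag8$$
Indeed, on $K=\operatorname{conv}\{y^i\mid i\in I\}$ each $w^i$ has minimum $1$, while $\langle w^i+w^j,y\rangle>2+2\varepsilon$ for $i\ne j$ and $y\in K$. So no point of $K$ serves two of these weights in (2).

**Proposition 9.** *If $L\ge L_0$, there is a separated family with at least $284^{1-q}\Lambda$ members.*

*Proof.* Put $G=(8q\kappa)^q$, $h=\sqrt\varepsilon$ and $m=\lfloor L/(2h)\rfloor$. For integer vectors $k$ with $m\ge k_1\ge\dots\ge k_q\ge0$, define
$$u(k)_i=G^{q-i}e^{hk_i},\qquad w(k)_i=\frac1{q\,u(k)_i}.$$
By (1), $u(k)\in W_R$. Proposition 8 applies to $w(k)$.

There are at least $(m+1)^q/q!$ such vectors $k$, with at most $q(m+1)$ different coordinate sums. As $q\le2^{q-1}$, at least $(L/(4h))^{q-1}/q!$ of them share one sum. Among these, greedily choose a set $J$ with pairwise $\ell_1$-distances greater than $6q$. Each choice removes at most
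$$2^{q-1}\binom{7q-1}{q-1}\le(26e)^{q-1}<71^{q-1}$$
vectors. Hence $|J|\ge(L/(284h))^{q-1}/q!$.

We show that the pairs $(T_\Phi u(k),w(k)^\Phi)$, for all flags $\Phi$ and all $k\in J$, form a separated family. Each pair has inner product $1$. For $k,l\in J$, the numbers $d_i=q\,w(k)_iu(l)_i=e^{h(l_i-k_i)}$ have product $1$.

First take equal flags and $k\ne l$. The inequality $e^{hn}\ge1+hn+h^2|n|/3$ holds for $n=0,\pm1$, and by convexity for all integers $n$. Thus
$$\langle w(k),u(l)\rangle=\frac1q\sum_id_i\ge1+\frac{\varepsilon\|k-l\|_1}{3q}>1+2\varepsilon.$$

Now take different flags. Either $\langle w(k),u(l)\rangle\ge8\kappa$, or all $d_i$ are less than $8q\kappa$. In the second case $\min_id_i\ge(8q\kappa)^{1-q}$, so $G\min_iw(k)_iu(l)_i\ge8\kappa$. In both cases the right side of (7) is at least $4>1+2\varepsilon$. ∎

The midpoint argument in the next proof is that of hiding sets [10].

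**Theorem 10.** *Let $L\ge L_0$. Then $N_C(R,\varepsilon)\ge284^{1-q}\Lambda$. Moreover, consider a randomized method that knows $C,c,R,\varepsilon$ and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every instance satisfying (M), (H) and (B).*

(a) *If it knows $f$ and learns about $S$ only through scalarizations, it needs at least $\frac23\,284^{1-q}\Lambda-1$ of them in the worst case.*

(b) *If it knows $A,b,P$ and learns about $f$ only through function values, the same bound holds for the number of evaluations.*

*Proof.* Take the family of Proposition 9. The first claim follows from (8). For the others we may assume $|I|\ge2$. Let $P$ be the identity. In both parts we construct a reference instance and one instance for each $i\in I$.

(a) Let $f(y)=\min_i\langle w^i,y\rangle$, which satisfies (M) and (H). The feasible sets are
$$K_0=\operatorname{conv}\{\tfrac12(y^j+y^k)\mid j\ne k\},\qquad K_i=\operatorname{conv}(K_0\cup\{y^i\}).$$
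An inequality valid on $K_0$ is violated by at most one $y^i$, since otherwise a midpoint would violate it. So a correct answer for $K_0$ is correct for all but at most one $K_i$. Fix the answers for $K_0$, and use them for $K_i$ whenever they are correct.

We have $f>1+\varepsilon$ on $K_0$ and $\min_{K_i}f=1$. An $\varepsilon$-optimal point for $K_i$ therefore lies in $K_i\setminus K_0$. Separating it from $K_0$ shows that it lies in no other $K_j$.

(b) Let $S=\operatorname{conv}\{y^i\mid i\in I\}$, and take the objective functions
$$f_0(y)=\min_{j\ne k}\tfrac12\langle w^j+w^k,y\rangle,\qquad f_i(y)=\min\{f_0(y),\langle w^i,y\rangle\}.$$
At any point, at most one $f_i$ differs from $f_0$. On $S$ we have $f_0>1+\varepsilon$ and $\min_Sf_i=1$. So a point is $\varepsilon$-optimal for at most one $f_i$ with $i\in I$.

In either part, fix the random choices of a method that asks at most $n$ queries, and run it on the reference instance. It behaves identically on all but at most $n$ of the instances $i\in I$. Its output is correct for at most one of those on which it behaves identically. Averaging over the random choices gives $(n+1)/|I|\ge2/3$. ∎

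**Corollary 11.** *Fix $q\ge3$. For every cone with $p$ facets and every $L\ge L_0$,*
$$O\bigl(p^{\lfloor(q-1)/2\rfloor}(L/\sqrt\varepsilon)^{q-1}\bigr)$$
*scalarizations suffice. For every $p\ge q$ there are a cone with $p$ facets and a point $c$ such that $L_0=O(\log p)$ and this order is necessary, in the sense of Theorem 10(a), for all $L\ge L_0$.*

*Proof.* Flags of $C$ correspond to flags of a cross-section of $C^+$, which is a $(q-1)$-polytope with $p$ vertices. Among these polytopes, the cyclic one has the most flags [2]. It is simplicial with $\Theta(p^{\lfloor(q-1)/2\rfloor})$ facets, so its number of flags has the same order.

The cyclic polytope arises when $C$ is the cone of polynomials of degree less than $q$ that are nonnegative at $1,\dots,p$. Its extreme rays are generated by at most $p^{q-1}$ polynomials $\pm\prod_{l=1}^{q-1}(\tau-j_l)$ with $j_l\in\{1,\dots,p\}$. Their values at $1,\dots,p$ are integers bounded by $p^{q-1}$. Taking $c$ as their sum gives $\kappa\le p^{2q}$. Now apply Theorems 5 and 10. ∎

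## 6 Exact comparison with the orthant

The bounds so far leave a factor $2^{O(q)}$ open. For $\varepsilon$-sets we now determine the influence of the cone exactly. Fix $C,c,\varepsilon$ and let $L\to\infty$. Constants in $O(\cdot)$ may depend on $C,c,\varepsilon$, but on nothing else.

Put $G=e^{\sqrt L}$, and assume $G\ge2\kappa$. For a nonempty polytope $K\subseteq W_R$ let $\sigma(w)=\min_{u\in K}\langle w,u\rangle$. Let $w^{[j]}$ be $w$ with its $j$-th entry multiplied by $G$. We call $w>0$ *regular* if

(i) $w_{i+1}\ge Gw_i$ for all $i<q$, and

(ii) $\sigma(w^{[j]})>16\kappa\,\sigma(w)$ for all $j$.

Proposition 8 will keep the flags apart for regular weights. All other weights can be served by few points.

**Proposition 12.** *There is a set $E\subseteq K$ of $O(L^{q-3/2})$ points such that $\min_{u\in E}\langle w,u\rangle\le(1+\varepsilon)\sigma(w)$ for every $w>0$ that is not regular.*

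*Proof.* Let $\delta=\frac13\ln(1+\varepsilon)$. Say that $u\in K$ is *good* for $w$ if $\langle w,u\rangle\le e^\delta\sigma(w)$. As in [9], we round weights to a geometric grid. Ours is
$$\Gamma=\{e^{-\delta k}\mid k=0,\dots,\lceil\delta^{-1}\ln(qR/\delta)\rceil\},$$
which has $O(L)$ elements.

Given a nonempty set of coordinates, scale $w$ so that its largest entry among them is $1$, and round these entries up to $\Gamma$. For $u\in K$ we have $\langle w,u\rangle\ge1$, so the result $\hat w$ satisfies
$$\langle w,u\rangle\le\langle\hat w,u\rangle\le e^\delta\langle w,u\rangle+\delta\le e^{2\delta}\langle w,u\rangle.\tag9$$
It therefore suffices that $E$ contains a good point for $\hat w$.

*Case 1: (ii) holds, and (i) fails for some $i$.* If $Gw_{i+1}\le w_i$, then $u_{i+1}\le u_i$ gives $\sigma(w^{[i+1]})\le2\sigma(w)$, contrary to (ii). Hence $|\ln(w_{i+1}/w_i)|<\sqrt L$.

Round all coordinates. Then $|\ln(\hat w_{i+1}/\hat w_i)|\le\sqrt L+\delta$. The vector $\hat w$ is determined by its $q-1$ consecutive ratios. One of them has $O(\sqrt L)$ possible values, and each of the others has $O(L)$. Add to $E$ a minimizer for each of these $O(L^{q-3/2})$ vectors.

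*Case 2: (ii) fails for some $j$.* Round all coordinates except the $j$-th. There are $O(L^{q-2})$ possible results. Fix one, and let $\hat w(\tau)$ be the vector with these entries and $j$-th entry $\tau\ge0$. The function $\varphi(\tau)=\sigma(\hat w(\tau))$ is continuous, nondecreasing and at least $1$.

Call $\tau$ *critical* if $\varphi(G\tau)\le32\kappa\varphi(\tau)$. By (9), applied to $w$ and $w^{[j]}$, the scaled entry $w_j$ is critical. It remains to find $O(\sqrt L)$ points that include a good point for $\hat w(\tau)$ whenever $\tau$ is critical.

A minimizer for $\hat w(0)$ is good for all $\tau\le\delta/R$. A point of $K$ with smallest $u_j$ is good for all $\tau\ge qR/\delta$. Cover the remaining range by $O(\sqrt L)$ intervals $[\alpha,G\alpha]$.

If such an interval contains critical values, let $\tau_0$ be the smallest. All of them lie in $[\tau_0,G\tau_0]$, where $\varphi$ grows by a factor at most $32\kappa$. Split this interval into $O(1)$ pieces on each of which $\varphi$ grows by a factor at most $e^\delta$. A minimizer for the right endpoint of a piece is good on the whole piece. ∎

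**Theorem 13.** *For every pointed solid polyhedral cone $C\subseteq\mathbb R^q$, every $c\in\operatorname{int}C$ and every fixed $0<\varepsilon\le1$,*
$$\frac{N_C(e^L,\varepsilon)}{N_{\mathbb R^q_+}(e^L,\varepsilon)}=\frac{\operatorname{fl}(C)}{q!}+O(L^{-1/2})\qquad(L\to\infty).$$

*Proof.* Let $n(R)$ be the maximum, over polytopes $K\subseteq W_R$, of the smallest size of an $\varepsilon$-set with respect to $\mathbb R^q_+$. It is finite by Corollary 6 and does not depend on $C$. We prove
$$N_C(R,\varepsilon)=\operatorname{fl}(C)\,n(R)+O(L^{q-3/2}).\tag{10}$$
Applied to the orthant, (10) and Theorem 10 give $n(R)=\Omega(L^{q-1})$. The theorem then follows by division.

*Upper bound.* By Proposition 3, a polytope in $B_R$ is the union of its intersections with the sets $T_\Phi[W_{\kappa R}]$. A union of $\varepsilon$-sets of these pieces is an $\varepsilon$-set of the whole. Since $T_\Phi^\intercal[C^+]\subseteq\mathbb R^q_+$, we obtain $N_C(R,\varepsilon)\le\operatorname{fl}(C)\,n(\kappa R)$.

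Next, split a polytope in $W_{\kappa R}$ at $u_1=R$. The lower part lies in $W_R$. In the upper part, divide the ranges of $u_1,\dots,u_{q-1}$ into intervals of ratio $1+\varepsilon$. This gives $O(L^{q-2})$ cells, because $R\le u_1\le\kappa R$. Choosing a point with smallest $u_q$ from each nonempty cell gives an $\varepsilon$-set of the upper part. Hence $n(\kappa R)\le n(R)+O(L^{q-2})$.

*Lower bound.* Let $K\subseteq W_R$ attain $n(R)$. Let $X$ be an $\varepsilon$-set of
$$\tilde K=\operatorname{conv}\bigcup_\Phi T_\Phi[K]\subseteq B_R.$$
For each $y\in X$, fix a convex combination $y=\sum_\Phi\lambda_\Phi T_\Phi u^\Phi$ with $u^\Phi\in K$. If $\lambda_\Psi>\frac12$, put $u^\Psi$ into a set $X_\Psi$. Then $\sum_\Psi|X_\Psi|\le|X|$.

Fix $\Psi$ and a regular $w$. For $u\in K$ and every $j$, condition (ii) gives
$$\max\{\langle w,u\rangle,\,Gw_ju_j\}\ge\tfrac12\langle w^{[j]},u\rangle>8\kappa\,\sigma(w).$$
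By Proposition 8, $w^\Psi\in C^+$ and
$$\langle w^\Psi,T_\Phi u\rangle>4\sigma(w)\qquad(\Phi\ne\Psi,\ u\in K).\tag{11}$$
Thus the minimum of $w^\Psi$ over $\tilde K$ is $\sigma(w)$, and some $y\in X$ satisfies $\langle w^\Psi,y\rangle\le(1+\varepsilon)\sigma(w)\le2\sigma(w)$. By (11), this forces both $\lambda_\Psi>\frac12$ and $\langle w,u^\Psi\rangle\le(1+\varepsilon)\sigma(w)$.

With $E$ from Proposition 12, the set $X_\Psi\cup E$ therefore satisfies the inequality in (2) for $K$ and all $w>0$. By continuity, it does so for all $w\ge0$. Hence $|X_\Psi|\ge n(R)-O(L^{q-3/2})$. Summing over $\Psi$ proves (10). ∎

For instance, if $D$ in Example 2 is a cube, the ratio tends to $2^{q-1}/q$. If $D$ is a polygon with $p$ sides, it tends to $p/3$, whatever the shape of the polygon.

## 7 Extension to non-polyhedral cones

The definitions of $B_R$ and $N_C$, as well as (8), make sense for every closed convex pointed solid cone. We use two groups of known facts.

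First, $C$ has a self-concordant barrier $F$ with $F(\lambda y)=F(y)-\nu\ln\lambda$, where $\nu=O(q)$ [15]. The vector $w(y)=-\nabla F(y)/\nu$ lies in $C^+$, and $\langle w(y),y\rangle=1$. Let $\|\cdot\|_y$ be the norm given by the Hessian at $y$. Then $\|d\|_y\le1$ implies $y\pm d\in C$. For $y,y'\in\operatorname{int}C$ and $r=\|y'-y\|_y$,
$$F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\ge r-\ln(1+r);\tag{12}$$
see [14, Section 4.1].

Second,
$$d_H(y,y')=\inf\{\ln(\beta/\alpha)\mid\alpha,\beta>0,\ \alpha y\le_Cy'\le_C\beta y\}$$
is twice the Hilbert metric on a cross-section of $\operatorname{int}C$. Balls of $d_H$-radius $\ln3$ have uniformly bounded volume [5]. If $C$ is not polyhedral, the volume of the ball of radius $\rho$ about $c$, divided by $\rho^{q-1}$, tends to infinity with $\rho$ [17].

**Theorem 14.** *There is $\varepsilon_0>0$, depending only on $q$, with the following property. Let $C\subseteq\mathbb R^q$ be a closed convex pointed solid cone, $c\in\operatorname{int}C$ and $0<\varepsilon\le\varepsilon_0$. As $L\to\infty$, the ratio $N_C(e^L,\varepsilon)/L^{q-1}$ stays bounded if $C$ is polyhedral and tends to infinity otherwise.*

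*Proof.* Corollary 6 covers polyhedral cones. Otherwise, consider the level set $\Sigma=\{y\mid F(y)=F(\sqrt R\,c)\}$, which meets every ray of $\operatorname{int}C$ once.

Let $y\in\Sigma$ and $d_H(c,y)\le L/2$. Then $\alpha c\le_Cy\le_C\beta c$ with $\beta/\alpha\le\sqrt R$. As $F$ is nonincreasing along $C$, we have $\alpha\le\sqrt R\le\beta$. Hence $\alpha\ge1$ and $\beta\le R$, so $y\in B_R$.

Among these points, choose a maximal set with pairwise distances greater than $\ln3$. By the volume estimates, its size divided by $L^{q-1}$ tends to infinity. Distinct points $y,y'$ of the set satisfy $\|y'-y\|_y>\frac12$, since otherwise $\frac12y\le_Cy'\le_C\frac32y$. Now (12) gives
$$\nu\bigl(\langle w(y),y'\rangle-1\bigr)>\tfrac12-\ln\tfrac32>\tfrac1{11}.$$
For $\varepsilon\le1/(22\nu)$, the pairs $(y,w(y))$ form a separated family, and (8) applies. ∎

## 8 Conclusion

Under the scaling and range assumptions (H) and (B), the polyhedral cones of [4] are compatible with the polynomial running time of [12] for fixed $q$. For $L\ge L_0$, the worst-case number of scalarizations is $\Lambda$ up to a factor $2^{O(q)}$. A Benson-type algorithm with a radial search direction attains this bound, so no other choice of vertices, cuts or scalarizations can improve it by more than that factor.

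For convex approximation sets and $L\to\infty$, a cone costs exactly $\operatorname{fl}(C)/q!$ times as much as the orthant. This does not conflict with the observation in [4] that a larger cone tends to help on a fixed instance, because the set $B_R$ of admissible outcomes grows with the cone.

We have not determined the complexity for $L<L_0$. It also remains open whether the exact ratio of Theorem 13 holds for the optimal number of scalarizations.
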